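# The Maximal Hold-up Time of a Multiport Interconnection of Supercapacitors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A converter that feeds a load from supercapacitors has no equilibrium at its voltage setpoint, and it can regulate only for a finite time. We determine this time for any number of linear supercapacitors with series resistances and a known constant load. First, we give an exact formula for the longest time $T^\star$ during which the supercapacitors can deliver a constant power when no voltage or current ratings are imposed. The formula is a maximum of hyperelliptic integrals over a simplex, and it extends the Ragone relation of a single capacitor. It rests on the fact that the optimal discharge is an isospectral flow. Second, we consider the averaged boost–buck converter, with its reactive elements and all leakage conductances scaled by a small parameter $\varepsilon$. No controller regulates for longer than $T^\star+\ell^\star\sqrt\varepsilon+o(\sqrt\varepsilon)$, where $\ell^\star$ is explicit. A saturated feedback attains this bound, provided that the optimal discharge lies strictly within the range of the duty ratios.

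## 1. Introduction

Backup supplies and electric powertrains often contain several storage units, each connected to a common dc link through its own converter leg [7]. The units differ in size, age and state of charge. The controller must keep the load voltage at its setpoint while deciding how much power to take from each unit.

Morales, Cisneros, Ortega and Sánchez-Squella [1] study such a system with one supercapacitor. They observe that it has no equilibrium compatible with regulation in discharge mode, so that the usual design methods for port-Hamiltonian systems do not apply. They name multiport systems as the next step.

Since the stored energy is finite, the relevant question is how long regulation can last, and which feedback makes it last that long. For one capacitor behind an ideal converter there is no power split to choose. The answer is then the Ragone relation of Christen and Carlen [2]; see also [3]. For $N$ capacitors the question is a nonlinear optimal control problem in $N$ dimensions. Its Hamilton–Jacobi equation degenerates where the discharge ends.

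In this paper we solve that problem. Let $C$ and $R$ be the capacitance and resistance matrices, $v^0$ the initial voltages and $P$ the constant power, with $(v^0)^\top R^{-1}v^0>4P>0$. Let $\tau_1\le\dots\le\tau_N$ be the eigenvalues of $RC$, and let $z_1\le\dots\le z_N$ be those of $\big(R-\frac1{4P}v^0(v^0)^\top\big)C$. They interlace:
$$z_1<0<\tau_1\le z_2\le\tau_2\le\dots\le z_N\le\tau_N.$$
For $\theta$ in the probability simplex $\Delta\subset\mathbb R^N$, define
$$
r_\theta(z):=\sum_{k=1}^N\frac{\theta_kz}{z-\tau_k},\qquad
\Phi(\theta):=\int_{z_1}^0\big(1+\sqrt{r_\theta}\big)dz-\sum_{j=2}^N\int_{z_j}^{\tau_j}\Big(\sqrt{\max\{r_\theta,1\}}-1\Big)dz. \tag{1}
$$
We prove that, in the absence of ratings, the longest discharge lasts exactly
$$
T^\star=\max_{\theta\in\Delta}\Phi(\theta). \tag{2}
$$
For distinct time constants, the maximizer also gives the optimal currents in feedback form. We then pass to the full converter and find the first two terms of its maximal hold-up time as its reactive elements and leakages become small, under a condition on the range of the duty ratios. Finally, we show that minimizing the losses at each instant can shorten the discharge by an arbitrarily large factor.

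The closest work on several units uses other models or other objectives. Evans, Tindemans and Angeli [4] maximize the time to failure of units with constant efficiencies and fixed power limits. Their load is arbitrary, but their units have no ohmic losses and cannot charge one another. East and Cannon [5] compute a battery–supercapacitor split numerically by convex optimization, and [6] minimizes the losses step by step. To our knowledge, no counterpart of (2) is known for unequal time constants.

Our tools come from the theory of geodesics on quadrics. Rank-two isospectral deformations are due to Moser [8]. The functions $X,Y,Z$ below and their Abel relations follow the classical pattern described in [10]. The pseudo-Euclidean theory is due to Khesin and Tabachnikov [9]. What is new is the link with energy storage, the global optimality proof, formula (2) and the result for the converter.

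Section 2 states the problem, and Section 3 gives two representations of the discharge. The optimal discharge is derived in Section 4 and the converter is treated in Section 5. Section 6 contains examples, and Section 7 concludes.

**Notation.** $\Delta^\circ$ is the set of points of $\Delta$ with positive entries, and $e_k$ is the $k$th unit vector. Vector inequalities hold entrywise. $K$ is a positive constant that may change from line to line. It is independent of $\varepsilon$, of $t$ and of the input, as are the constants in $O(\cdot)$.

## 2. System Description and Control Objective

We connect $N$ copies of the boost stage of [1] to one dc link, which feeds the load through a buck stage. The averaged model is
$$
\begin{aligned}
C_k\dot v_k&=-\varepsilon G_kv_k-i_k,\\
\varepsilon L_k\tfrac{d}{dt}i_k&=-R_ki_k+v_k-u_kv_d,\qquad k=1,\dots,N,\\
\varepsilon C_d\dot v_d&=-\varepsilon G_dv_d+\textstyle\sum_ku_ki_k-u_oi_o,\\
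\varepsilon L_o\tfrac{d}{dt}i_o&=-R_oi_o-v_o+u_ov_d,\\
\varepsilon C_o\dot v_o&=i_o-I_L.
\end{aligned}\tag{3}
$$
Here $v_k$, $v_d$ and $v_o$ are the supercapacitor, link and output voltages, and $i_k$, $i_o$ are the inductor currents. The conductances are nonnegative and the other parameters are positive. The duty ratios $u_k,u_o$ are measurable, with values in $[u_m,u_M]\subset[0,1]$.

The factor $\varepsilon>0$ expresses that the converter is fast and the leakage is small. For $N=1$, (3) is the model of [1]. We write $C,R,L$ for the diagonal matrices of the $C_k,R_k,L_k$, and $x:=(i,v_d,i_o,v_o)$ for the state of the converter.

Fix a setpoint $v_o^\star>0$, and let $w_o:=v_o^\star+R_oI_L$ and $P:=w_oI_L$.

**Assumption 1.** The current $I_L>0$ is constant and known. The initial state does not depend on $\varepsilon$, and $v^0:=v(0)$ satisfies $v^0>0$ and $(v^0)^\top R^{-1}v^0>4P$.

The last inequality says that the initial peak power exceeds $P$. No condition is placed on $x(0)$.

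**Remark 1.** The total stored energy $H\ge0$ satisfies
$$\dot H\le-v_oI_L \tag{4}$$
for every input. Hence $v_o(t)\to v_o^\star$ is impossible when $I_L>0$. In discharge mode, the infinite-horizon conclusion of [1, Proposition 1] must therefore be replaced by a finite-horizon one.

**Control Problem.** Fix $0<V_-<V_+$ and allow a start-up time $t_\varepsilon:=\varepsilon^{5/6}$. Find duty ratios that achieve the following.

- **O1.** $|v_o(t)-v_o^\star|\le\varepsilon$ on $[t_\varepsilon,T]$.
- **O2.** $V_-\le v_d(t)\le V_+$ on $[t_\varepsilon,T]$.
- **O3.** $T$ is as large as possible.

The supremum of $T$ over all inputs is the *maximal hold-up time* $T_\varepsilon$.

The problem for an ideal converter is as follows. A *discharge* of duration $T$ is a current $i\in\mathcal L_2(0,T)$ such that
$$
C\dot v=-i,\qquad v(0)=v^0,\qquad v^\top i-i^\top Ri\ge P\quad\text{a.e.} \tag{5}
$$
The currents may have either sign. We denote the supremum of the durations by $T^\star$.

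## 3. Two Representations of the Discharge

The first representation explains why an explicit solution can be expected. The second produces it.

### 3.1 Representation as a curve on a paraboloid

Let
$$b:=\frac{C^{1/2}v}{2\sqrt P},\qquad D:=C^{1/2}RC^{1/2}=\operatorname{diag}\{\tau_k\},$$
and let $b^0$ correspond to $v^0$. Then $i=-2\sqrt P\,C^{1/2}\dot b$, and the inequality in (5) becomes $p(b,\dot b)\ge1$, where
$$
p(b,\dot b):=-4\big(b^\top\dot b+\dot b^\top D\dot b\big)=1+h(b)-|\xi|^2, \tag{6}
$$
$$
h(b):=b^\top D^{-1}b-1,\qquad \xi:=D^{-1/2}b+2D^{1/2}\dot b.
$$
Along any curve,
$$
\dot h=b^\top D^{-3/2}\xi-b^\top D^{-2}b. \tag{7}
$$
A discharge has $h\ge|\xi|^2$, so $\dot h<0$ whenever $h$ is small. Thus *$h\ge0$ throughout a discharge, and no discharge continues beyond an instant at which $h=0$.* Assumption 1 says that $b^0$ belongs to the connected open set
$$\Omega:=\{b>0:\ h(b)>0\}.$$

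**Remark 2.** The larger solution of $p=1$ for the time increment is
$$dt=-d|b|^2+\sqrt{(d|b|^2)^2-4\,db^\top D\,db}.$$
Up to an exact differential, this is the Lorentzian length element of a paraboloid in Minkowski space. This observation suggests the use of [8, 9], but the proofs do not depend on it.

### 3.2 Representation as an isospectral flow

For $b,c\in\mathbb R^N$, define the rational functions
$$
X(z):=1-b^\top(D-z)^{-1}b,\quad Y(z):=b^\top(D-z)^{-1}c,\quad Z(z):=1+c^\top(D-z)^{-1}c.
$$
Denote their values at $z=0$ by $X_0,Y_0,Z_0$. Note that $X_0=-h(b)$ and $Z_0\ge1$. Consider the system
$$
b'=\kappa f,\qquad c'=f,\qquad\text{where}\quad \kappa:=\frac{Y_0}{Z_0},\quad f:=D^{-1}(b-\kappa c). \tag{8}
$$
The prime denotes differentiation with respect to a parameter $s$, which runs backwards from the end of the discharge. For $\theta\in\Delta$, we start (8) at
$$
b_k(0)=\tau_k\sqrt{\theta_k/\nu},\qquad c_k(0)=\Big(\frac\nu{\tau_k}-1\Big)b_k(0),\qquad \nu:=\sum_k\theta_k\tau_k. \tag{9}
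$$
At this point $h(b)=0$, $b^\top D^{-2}b=1/\nu$ and $\kappa=0$.

**Lemma 1.** *The solution of (8), (9) exists for all $s\ge0$ and satisfies*
$$
b^\top f=1,\quad f^\top Df=1-\kappa^2,\quad h(b)=\kappa^2Z_0,\quad f'=-\kappa'D^{-1}c,\quad \kappa'=\frac{|f|^2}{Z_0}>0, \tag{10}
$$
$$
XZ+Y^2=r_\theta. \tag{11}
$$

*Proof.* Differentiating $f$ gives $f'=-\kappa'D^{-1}c$. The definition of $\kappa$ gives $c^\top f=\kappa$, and the derivative of this identity is $\kappa'Z_0=|f|^2$. Hence
$$(b^\top f)'=\kappa|f|^2-\kappa'Y_0=0.$$
So $b^\top f$ keeps its initial value $1$, which is equivalent to $h(b)=\kappa^2Z_0$. It follows that $f\neq0$ and $f^\top Df=f^\top(b-\kappa c)=1-\kappa^2$. In particular, $f$ and $\kappa$ are bounded, and the solution is global.

From $z(D-z)^{-1}f=(D-z)^{-1}(b-\kappa c)-f$ we get
$$z\,b^\top(D-z)^{-1}f=-X-\kappa Y,\qquad z\,c^\top(D-z)^{-1}f=Y-\kappa Z.$$
Therefore
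$$
zX'=2\kappa(X+\kappa Y),\qquad zY'=-X-\kappa^2Z,\qquad zZ'=2(Y-\kappa Z), \tag{12}
$$
which gives $(XZ+Y^2)'=0$. At $s=0$, with $q:=1-\nu/z$, substitution of (9) yields
$$
X=\frac z\nu(r_\theta-1),\qquad Y=qX-1,\qquad Z=1-qY. \tag{13}
$$
Thus $XZ+Y^2=X-Y=r_\theta$. ∎

The left side of (11) equals $\det(D-bb^\top+cc^\top-z)/\det(D-z)$. So the flow preserves the spectrum of $D-bb^\top+cc^\top$.

## 4. Design of the Optimal Discharge

We first prove that the flow gives the optimal discharge from every point of $\Omega$. We then integrate it and identify $\theta$.

### 4.1 Global optimality

Define
$$
\vartheta(s):=\int_0^s2\kappa(1+\kappa),\qquad m_k:=1+\frac{c_k}{b_k},\qquad \lambda:=1+\frac1\kappa.
$$
Let $\mathcal O$ be the open set of pairs $(\theta,\bar s)\in\Delta^\circ\times(0,\infty)$ for which $b(s)>0$ on $[0,\bar s]$.

**Lemma 2.** *For each $b^0\in\Omega$ there is exactly one $(\theta^\star,\bar s)\in\mathcal O$ with $b(\bar s)=b^0$. Moreover, $T^\star=\vartheta(\bar s)$, and the unique longest discharge is given by $b^\star(T^\star-\vartheta(s)):=b(s)$.*

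*Proof.* Take any $(\theta,\bar s)\in\mathcal O$. Put $T:=\vartheta(\bar s)$ and $b^\star(T-\vartheta(s)):=b(s)$. Then
$$\dot b^\star=-\frac f{2(1+\kappa)},$$
and (10) gives $p(b^\star,\dot b^\star)=1$. So $b^\star$ is a discharge from $b(\bar s)\in\Omega$.

From (8) we have $m_k'=\tau_kf_k^2/b_k^2$. With $\sigma_k:=\dot b_k^\star/b_k^\star$, we obtain for $t<T$
$$
\sigma_k=-\frac{\lambda-m_k}{2\lambda\tau_k},\qquad \dot m_k=-2\lambda\tau_k\sigma_k^2,\qquad m_k(t)\ge m_k(T)=\frac\nu{\tau_k}. \tag{14}
$$
For any curve $a$ with $\dot a\in\mathcal L_2$, completing the square gives
$$
\frac d{dt}\sum_km_ka_k^2+\frac\lambda2\,p(a,\dot a)=-2\lambda\sum_k\tau_k(\dot a_k-\sigma_ka_k)^2.
$$
Subtracting the same identity for $a=b^\star$ yields
$$
\frac d{dt}\sum_km_k\big(a_k^2-b_k^{\star2}\big)+2\lambda\sum_k\tau_kb_k^{\star2}\Big(\frac d{dt}\frac{a_k}{b_k^\star}\Big)^2=\frac\lambda2\big(1-p(a,\dot a)\big). \tag{15}
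$$

Let $a$ be a discharge from $b(\bar s)$ that lasts at least $T$. Integrate (15) over $[0,t]$ and let $t\to T$. The right side is nonpositive, and the first term gives $\nu h(a(T))\ge0$. Hence the second term vanishes, and $a=b^\star$ on $[0,T]$. Since $h(a(T))=0$, the discharge ends at $T$. Thus $b^\star$ is the unique longest discharge from $b(\bar s)$.

It remains to show that $\Psi:(\theta,\bar s)\mapsto b(\bar s)$ is a bijection of $\mathcal O$ onto $\Omega$. The endpoint of the longest discharge determines $\theta$ through (9), and its duration determines $\bar s$. So $\Psi$ is injective. It is continuous and $\mathcal O$ has dimension $N$, so its image is open by invariance of domain.

The image is also closed in $\Omega$. Suppose that $\Psi(\theta^n,s^n)\to b^0\in\Omega$. Since $(|b|^2)'=2\kappa$ and $\kappa$ increases,
$$
|b(s)|^2\ge2(s-1)\min_{\theta\in\Delta}\kappa(1), \tag{16}
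$$
where the minimum is positive. Hence $s^n$ is bounded. A subsequence converges to some $(\theta,\bar s)$ with $b(\bar s)=b^0$ and $b\ge0$ on $[0,\bar s]$. Here $\bar s>0$, because $h(b^0)>0$.

Suppose that $b_k(s)=0$ for some $s<\bar s$. Then $c_k(s)=0$ as well. This follows from (9) if $s=0$, and from $b_k'(s)=0$ if $s>0$. For given $\kappa(\cdot)$, the pair $(b_k,c_k)$ solves a homogeneous linear equation. It would therefore vanish identically, contrary to $b_k^0>0$. Thus $(\theta,\bar s)\in\mathcal O$. Since $\Omega$ is connected, $\Psi$ is onto. ∎

### 4.2 Integration of the flow

In this subsection we suppose that $\tau_1<\dots<\tau_N$. Let $J_1:=(-\infty,0)$ and $J_j:=(\tau_{j-1},\tau_j)$ for $j\ge2$.

For $b\in\Omega$, the function $X$ has one zero $z_j(b)$ in each $J_j$, and $\partial_zX<0$ there. These zeros are the eigenvalues of $D-bb^\top$, and
$$
X(z)=\frac{\prod_j(z_j-z)}{\prod_k(\tau_k-z)},\qquad b_k^2=-\frac{\prod_j(z_j-\tau_k)}{\prod_{l\ne k}(\tau_l-\tau_k)}. \tag{17}
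$$
For $b=b^0$ they are the numbers in (1). We write $\Phi(\theta,b)$ when $z_j(b)$ is used instead.

The function $r_\theta=1+\sum_k\theta_k\tau_k/(z-\tau_k)$ decreases strictly between its poles, and $0<r_\theta<1$ on $J_1$. If $\theta\in\Delta^\circ$, then $r_\theta=1$ at exactly one point $\beta_j$ of each $J_j$ with $j\ge2$. We put $\beta_1:=0$.

For $\theta\in\Delta$ and $b\in\Omega$, let $\mu$ be the positive measure with density $|z|/\sqrt{r_\theta(z)}$ on
$$(z_1,0)\cup\bigcup_{j\ge2}\{z\in(z_j,\tau_j):r_\theta(z)>1\}.$$
Define
$$A_k(\theta,b):=\int\frac{d\mu(z)}{\tau_k-z}\in(-\infty,+\infty].$$
This number is finite if $\theta_k>0$.

**Lemma 3.** *If $(\theta,s)\in\mathcal O$, then $z_j(b(s))<\beta_j$ for all $j$, and*
$$
A_1(\theta,b(s))=\dots=A_N(\theta,b(s)),\qquad \vartheta(s)=\Phi(\theta,b(s)).
$$

*Proof.* Let $\zeta_j:=Y(z_j)$ along the flow. By (11), $\zeta_j^2=r_\theta(z_j)$. By (13), at $s=0$ we have $z_j=\beta_j$ for all $j$ and $\zeta_j=-1$ for $j\ge2$. Differentiating $X(z_j)=0$ and using (12) gives, for $s>0$,
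$$
z_j'=-\frac{2\kappa^2\zeta_j}{z_j\,\partial_zX(z_j)}. \tag{18}
$$

Let $j\ge2$. While $\zeta_j<0$, the zero $z_j$ decreases, so $r_\theta(z_j)\ge1$. Hence $\zeta_j$ never vanishes. For $j=1$ and $s>0$ we have $z_1<0$, so $\zeta_1\neq0$ and $z_1$ is monotone. Since $z_1$ starts at $0$, it decreases, and (18) gives $\zeta_1>0$. Thus all the $z_j$ decrease strictly, and
$$
\zeta_1=\sqrt{r_\theta(z_1)},\qquad \zeta_j=-\sqrt{r_\theta(z_j)}\quad(j\ge2). \tag{19}
$$

The partial fraction expansion of $1/X$ is
$$\frac1{X(z)}=1+\sum_j\frac1{\partial_zX(z_j)\,(z-z_j)}.$$
It vanishes at $z=\tau_k$. Together with (18), this gives
$$
-\sum_j\frac{z_j}{z_j-\tau_k}\,\frac{z_j'}{\zeta_j}=2\kappa^2.
$$
Integrating and using (19), we find $A_k=\int_0^s2\kappa^2$ for every $k$.

The trace of $D-bb^\top$ gives $\sum_j(\beta_j-z_j)=\int_0^s2\kappa$. Consequently,
$$
\vartheta(s)=\sum_j(\beta_j-z_j)+\sum_k\theta_kA_k
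=\int_{z_1}^0(1+\sqrt{r_\theta})\,dz+\sum_{j\ge2}\int_{z_j}^{\beta_j}(1-\sqrt{r_\theta})\,dz,
$$
which is $\Phi(\theta,b(s))$. ∎

**Lemma 4.** *For $b^0\in\Omega$, the point $\theta^\star$ of Lemma 2 is the unique maximizer of $\Phi(\cdot,b^0)$ on $\Delta$.*

*Proof.* The integrands in (1) are dominated by
$$
2+\sum_k\sqrt{|z|/|z-\tau_k|}. \tag{20}
$$
So $\Phi$ is continuous and has a maximizer $\theta$. Write $A_k:=A_k(\theta,b^0)$ and $\bar A:=\sum_{\theta_k>0}\theta_kA_k$.

*Step 1: first-order conditions.* Move from $\theta$ to $(1-\eta)\theta+\eta e_k$, with $0<\eta\le\frac12$. The difference quotients of the integrands of $\Phi$, taken with their signs, are bounded below, for the following reasons.

- On $(z_1,0)$, the ratio $r_{e_k}/r_\theta$ is bounded above and away from zero.
- On $(z_j,\tau_j)$ with $\theta_j=0$, the function $r_\theta$ is bounded and $r_{e_k}$ is bounded above.
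- On $(z_j,\tau_j)$ with $\theta_j>0$, the integrand vanishes near $\tau_j$ for all such $\eta$. Away from $\tau_j$, both functions are bounded.

By Fatou's lemma, the lower directional derivative of $\Phi$ is at least $\frac12(A_k-\bar A)$. Hence $A_k\le\bar A$ for all $k$, with equality whenever $\theta_k>0$.

*Step 2: the maximizer is interior.* Suppose that $\theta_k=0$, so that $r_\theta$ is regular at $\tau_k$.

If $r_\theta(\tau_k)\ge1$, then $k\ge2$, because $r_\theta<0$ on $(0,\tau_1)$. The density of $\mu$ is then bounded away from zero just to the left of $\tau_k$. So $A_k=+\infty$, which contradicts Step 1.

If $r_\theta(\tau_k)<1$, there is a smallest $l>k$ with $\theta_l>0$. Then $r_\theta<1$ on $[\tau_k,\tau_l)$, so $\mu$ has no mass there. Therefore
$$A_k-\bar A=A_k-A_l=\int\frac{(\tau_l-\tau_k)\,d\mu(z)}{(\tau_k-z)(\tau_l-z)}>0,$$
which again contradicts Step 1. Thus $\theta\in\Delta^\circ$ and $A_1=\dots=A_N$.

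*Step 3: the flow from $\theta$ reaches $b^0$.* Let $[0,s_+)$ be the maximal interval on which this flow has $b>0$. Set
$$\hat z_j(s):=z_j(b(s)),\qquad \bar z_j:=\min\{z_j(b^0),\beta_j\},\qquad \delta_j(s):=\hat z_j(s)-\bar z_j,$$
where $\hat z_j(0)=\beta_j$.

Let $\Pi(z):=\prod_k(\tau_k-z)$. The differences of the functions $1/(\tau_k-z)$ span the functions $Q/\Pi$, where $Q$ is a polynomial of degree at most $N-2$. By Step 2 and Lemma 3, every such $Q$ satisfies
$$
\sum_j\int_{\bar z_j}^{\hat z_j(s)}\frac{Q(z)\,|z|}{\Pi(z)\sqrt{r_\theta(z)}}\,dz=0. \tag{21}
$$
The sign of $\Pi$ on $J_j$ is $(-1)^{j-1}$. Suppose that the numbers $(-1)^{j-1}\delta_j$ are not all zero and have at most $N-2$ sign changes. Then $Q$ can be chosen with the same signs on the corresponding intervals, which makes (21) positive. Consequently, for each $s$, the $\delta_j(s)$ are all positive, all zero or all negative.

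At $s=0$ they are positive, because $\delta_1(0)=-z_1(b^0)>0$. Suppose that they stay positive on $[0,s_+)$. Then $\hat z_j\in[\bar z_j,\beta_j]$, and (17) keeps every $b_k$ bounded and bounded away from zero. The first property and (16) give $s_+<\infty$. The second then contradicts the definition of $s_+$.

Hence $\hat z_j(s)=\bar z_j$ for all $j$, at some $s\in(0,s_+)$. Since $\hat z_j(s)<\beta_j$, we have $\bar z_j=z_j(b^0)$. By (17), $b(s)=b^0$, and Lemma 2 gives $\theta=\theta^\star$. ∎

### 4.3 The duration and a feedback realization

We can now state the first main result. It allows repeated time constants, empty capacitors and coupling between the ports.

**Proposition 1.** *Let $C$ and $R$ be any symmetric positive definite matrices, and let $(v^0)^\top R^{-1}v^0>4P>0$. Then the supremum of the durations of the discharges (5) is given by (2).*

*Proof.* Define $b^0$ and $D=C^{1/2}RC^{1/2}$ as before. The matrices $D$ and $D-b^0(b^0)^\top$ are similar to the two matrices that define (1).

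Call $D$ generic if its eigenvalues are simple and no eigenvector is orthogonal to $b^0$. In that case, an orthogonal change of coordinates makes $D$ diagonal and $b^0$ positive. Lemmata 2–4 then give (2).

In general, choose generic matrices $D^-\preceq D\preceq D^+$ that tend to $D$. By (6),
$$T^\star(D^+)\le T^\star(D)\le T^\star(D^-).$$
The majorants (20) are locally uniformly integrable, so $\Phi$ is jointly continuous in $\theta$ and the eigenvalues. Both bounds therefore converge to $\max_\Delta\Phi$. ∎

From here on, $C$ and $R$ are again diagonal and Assumption 1 holds. We write $v^\star,i^\star$ for the optimal discharge and set $\nu:=\sum_k\theta_k^\star\tau_k$.

**Corollary 1.** *The optimal currents are*
$$
i^\star=\frac{\sqrt P\,C^{1/2}f}{1+\kappa}. \tag{22}
$$
*Each of them increases strictly with time, and all reach their matched values $v_k^\star/(2R_k)$ at $t=T^\star$. If the $\tau_k$ are distinct, (22) is realized as a state feedback by*
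$$
c=\sum_j\zeta_j\frac{\psi_j}{|\psi_j|^2},\qquad\psi_j:=(D-z_j(b))^{-1}b,
$$
*where $\zeta_j$ is given by (19) with $\theta=\arg\max\Phi$.*

*Proof.* Formula (22) is the expression for $\dot b^\star$ in Lemma 2. By (10),
$$\Big(\frac f{1+\kappa}\Big)'=-\frac{\kappa'D^{-1}(b+c)}{(1+\kappa)^2}.$$
This is negative, since $b_k+c_k=m_kb_k>0$, and $s$ runs against time. At $s=0$ we have $f=D^{-1}b$, which gives the matched values. Finally, the $\psi_j$ are orthogonal eigenvectors of $D-bb^\top$, and $c^\top\psi_j=Y(z_j)=\zeta_j$. ∎

The maximization is thus done only once. A unit may be charged by the others at the beginning, but never after it has started to discharge.

## 5. Hold-up Time of the Overall System

We return to (3). Define
$$
B:=\tfrac12C_d(V_+^2-V_-^2),\qquad \ell^\star:=\sqrt{2\nu B/P}.
$$
Thus $\varepsilon B$ is the energy that the link can release within the band of **O2**.

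Let $\rho:=\sqrt{T^\star-t}$ and $g:=v^\star-2Ri^\star$. By (14), $g_k=v_k^\star m_k/\lambda$. The flow is smooth in $s$ and $\kappa(0)=0<\kappa'$, so $\rho$, $s$ and $\kappa$ are comparable. Hence, on $[0,T^\star)$,
$$
\lambda=O(1/\rho),\quad m_k=\frac\nu{\tau_k}+O(\rho),\quad h(b^\star)=O(\rho^2),\quad \frac{di^\star}{dt}=O(1/\rho),\quad \frac\rho K\le g_k\le K\rho. \tag{23}
$$

### 5.1 A bound for all controllers

**Lemma 5.** *Fix $\ell>0$. Suppose that, along a sequence $\varepsilon\to0$, there are inputs that achieve **O1** and **O2** with $T=T^\star+\ell\sqrt\varepsilon$. Then $\ell\le\ell^\star$.*

*Proof. Step 1: a priori bounds.* By (4), $\dot H\le K\sqrt{H/\varepsilon}$ before $t_\varepsilon$, and $\dot H\le0$ afterwards. So $H$ and $v$ are $O(1)$ on $[0,T]$.

The energy of the converter is $\varepsilon$ times a positive definite form in $x$. Its derivative is at most $v^\top i-v_oI_L\le K|x|$. Hence $|x(t)|\le K(1+t/\varepsilon)$. With $t_0:=2t_\varepsilon$, this gives $v(t_0)-v^0=O(\varepsilon^{2/3})$.

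After $t_\varepsilon$ all voltages are bounded, and each inductor equation is stable with a rate of order $1/\varepsilon$. Therefore $x=O(1)$ on $[t_0,T]$.

*Step 2: power balance.* Let $a:=C^{1/2}v/(2\sqrt P)$, and let $\xi$ be the vector in (6) for the curve $a$. Put $\tilde i_o:=i_o-I_L=\varepsilon C_o\dot v_o$ and
$$
W:=\tfrac12C_dv_d^2+\tfrac12i^\top Li+\tfrac12L_oi_o^2+(v_o^\star+2R_oI_L)C_o(v_o-v_o^\star).
$$
On $[t_0,T]$ we have $W=O(1)$ and $i=-C\dot v+O(\varepsilon)$. By **O1**,
$$R_oi_o^2+v_oi_o=P+(v_o^\star+2R_oI_L)\tilde i_o+R_o\tilde i_o^2+O(\varepsilon).$$
Thus (3) and (6) give
$$
\begin{aligned}
\varepsilon\dot W&=P\big(p(a,\dot a)-1\big)-R_o\tilde i_o^2+O(\varepsilon)\\
&=P\big(h(a)-|\xi|^2\big)-R_o\tilde i_o^2+O(\varepsilon).
\end{aligned}\tag{24}
$$

*Step 3: comparison with the optimal discharge.* Let $t_1:=T^\star-\varepsilon^{2/3}$. Since $\lambda$ increases with $t$, (24) and an integration by parts give
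$$\int_{t_0}^{t_1}\lambda(1-p)\,dt\le K\varepsilon\lambda(t_1)\le K\varepsilon^{2/3}.$$
Integrate (15) over $[t_0,t_1]$, and put $\delta:=|a(t_1)-b^\star(t_1)|$. By Step 1, $a(t_0)-b^\star(t_0)=O(\varepsilon^{2/3})$. By the Cauchy–Schwarz inequality, the second term of (15) contributes at least $\delta^2/K-K\varepsilon^{4/3}$. Using (23) in the first term, we get
$$\nu h(a(t_1))+\delta^2/K\le K\varepsilon^{1/3}\delta+K\varepsilon^{2/3}.$$
Absorbing the term linear in $\delta$ yields
$$
\nu h(a(t_1))+\delta^2/K\le K\varepsilon^{2/3}. \tag{25}
$$

*Step 4: the final interval.* The interval $[t_1,T]$ has length $(\ell+o(1))\sqrt\varepsilon$, and $a$ varies on it by $O(\sqrt\varepsilon)$. Integrating (24) gives
$$\int_{t_1}^T\big(P|\xi|^2+R_o\tilde i_o^2\big)dt\le P\int_{t_1}^Th(a)\,dt+K\varepsilon.$$
This has two consequences. First, $h(a(t_1))\ge-K\sqrt\varepsilon$, so $\delta\to0$ by (25). Hence $a^\top D^{-2}a\to1/\nu$ uniformly on $[t_1,T]$. Second, (25) gives $h(a)\le K\sqrt\varepsilon$ on this interval, so
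$$
\int_{t_1}^T\big(|\xi|^2+\tilde i_o^2\big)dt=O(\varepsilon). \tag{26}
$$
In particular, $\int_{t_1}^T|\xi|\,dt=O(\varepsilon^{3/4})$. Now (7) and (25) give, uniformly on $[t_1,T]$,
$$
h(a(t))\le-\frac{t-T^\star}\nu+o(\sqrt\varepsilon). \tag{27}
$$

By (26), there are instants $t'\in[T^\star,T^\star+\varepsilon^{3/4}]$ and $t''\in[T-\varepsilon^{3/4},T]$ at which $|\xi|^2+\tilde i_o^2=O(\varepsilon^{1/4})$. At both instants, $i=\frac12R^{-1}v+o(1)$ and $i_o=I_L+o(1)$. The inductor terms of $W$ therefore agree up to $o(1)$, and **O2** gives $W(t'')-W(t')\ge-B-o(1)$.

On the other hand, (24) and (27) give
$$W(t'')-W(t')\le-\frac{P\ell^2}{2\nu}+o(1).$$
Hence $P\ell^2/(2\nu)\le B$. ∎

### 5.2 A control law that attains the bound

Let $w^\star:=v^\star-Ri^\star$ be the terminal voltages of the optimal discharge.

**Assumption 2.** The voltages $w_o$ and $w_k^\star(t)$, for all $k$ and all $t\in[0,T^\star]$, lie in the open interval $(u_mV_+,u_MV_-)$.

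Since $w^\star=\frac12(v^\star+g)>0$ is continuous, this holds when the link voltage is high enough and $u_m$ is small enough.

Set $V:=V_+-\varepsilon^{1/3}$ and $t_2:=T^\star-\varepsilon^{3/5}$. Define
$$
i^{\tt ref}(t):=i^\star(\min\{t,t_2\}),\qquad
\omega:=\tfrac12C_d(v_d^2-V^2)+\tfrac12i^\top Li-\tfrac12(i^{\tt ref})^\top Li^{\tt ref}.
$$
The use of stored energy as the controlled output of a boost stage is standard in flatness-based design [11].

For $t<t_\varepsilon/2$, apply the constant duty ratios
$$
u_k=w_k^\star(0)/V,\qquad u_o=w_o/V. \tag{28}
$$
Afterwards, apply
$$
u_k=\operatorname{sat}\frac{v_k-R_ki_k^{\tt ref}+\alpha_k\omega}{\max\{v_d,V_-\}},\qquad
u_o=\operatorname{sat}\frac{w_o}{\max\{v_d,V_-\}}, \tag{29}
$$
where $\operatorname{sat}$ is the projection onto $[u_m,u_M]$. The gains $\alpha_k$ are zero, except that $\alpha_1=\alpha$ for $t<t_2$. The constant $\alpha$ is fixed and satisfies
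$$0<\alpha\le\frac{R_1^2}{3L_1\max_tg_1(t)}.$$

The law follows the optimal discharge while keeping the link nearly full. Shortly before $T^\star$ it freezes the currents, and the link supplies the growing power deficit.

**Lemma 6.** *Let Assumptions 1 and 2 hold, and let $0<\ell<\ell^\star$. For all small $\varepsilon$, the law (28), (29) achieves **O1** and **O2** with $T=T^\star+\ell\sqrt\varepsilon$.*

*Proof. Step 1: start-up.* Apply (28), freeze $v$ at $v^0$ and omit the leakage. The converter is then linear, with equilibrium $\bar x:=(i^\star(0),V,I_L,v_o^\star)$, because $w^\star(0)^\top i^\star(0)=P$.

The energy of the error $x-\bar x$ is dissipated in all the inductor resistances. If the current errors vanish identically, the inductor equations and $u_k>0$ force the voltage errors to vanish too. By LaSalle's principle, the system is exponentially stable in the time $t/\varepsilon$. This stability is uniform for $V$ near $V_+$.

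As in Lemma 5, $v=O(1)$ during start-up. Exponential stability then gives $x=O(1)$, hence $v-v^0=O(t_\varepsilon)$, and hence
$$x(t_\varepsilon/2)-\bar x=O(\varepsilon^{5/6}).$$

*Step 2: error equations.* Let $\tilde i:=i-i^{\tt ref}$. We work on the maximal subinterval of $[t_\varepsilon/2,T]$, starting at $t_\varepsilon/2$, on which the following conditions hold:

- $v_d\in(V_-,V_+)$;
- the arguments of $\operatorname{sat}$ lie in $(u_m,u_M)$;
- $R_1|\tilde i_1|<g_1/2$, if $t\le t_2$.

They hold initially by Step 1. We show that none of them can fail.

On this interval $u_ov_d=w_o$, so the output stage is a damped series circuit with constant input. Therefore
$$
|v_o-v_o^\star|+|i_o-I_L|\le K\varepsilon^{5/6}\exp\Big(-\frac{t-t_\varepsilon/2}{K\varepsilon}\Big), \tag{30}
$$
which implies **O1** from $t_\varepsilon$ on. The other errors satisfy
$$
\begin{aligned}
\varepsilon L_k\tfrac d{dt}\tilde i_k&=-R_k\tilde i_k-\alpha_k\omega-\varepsilon L_k\tfrac d{dt}i_k^{\tt ref},\\
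\varepsilon\dot\omega&=v^\top i-i^\top Ri-w_oi_o-\varepsilon G_dv_d^2-\varepsilon(i^{\tt ref})^\top L\tfrac d{dt}i^{\tt ref}.
\end{aligned}\tag{31}
$$

*Step 3: tracking up to $t_2$.* Here $\rho\ge\varepsilon^{3/10}$, so $\varepsilon\frac d{dt}i^{\tt ref}=O(\varepsilon^{7/10})$ by (23). Thus $\tilde i_k=O(\varepsilon^{7/10})$ for $k\ge2$. With $\tilde v:=v-v^\star$, we have
$$v^\top i-i^\top Ri-P=g^\top\tilde i-\tilde i^\top R\tilde i+\tilde v^\top i.$$
Define
$$
M(t):=\varepsilon^{7/10}+\max_{[0,t]}|\tilde v|,\quad y_1:=\alpha\omega,\quad y_2:=R_1\tilde i_1+\alpha\omega,\quad\gamma:=\frac\alpha{R_1}(g_1-R_1\tilde i_1).
$$
Then (31) becomes
$$
\varepsilon\dot y_1=\gamma(y_2-y_1)+O(M),\qquad
\varepsilon\dot y_2=-\frac{R_1}{L_1}y_2+\gamma(y_2-y_1)+O(M).
$$
The third condition of Step 2 and the choice of $\alpha$ give $\rho/K\le\gamma\le R_1/(2L_1)$. Hence
$$\varepsilon\,y^\top\dot y\le-\gamma|y|^2+KM|y|.$$
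Initially $y=O(\varepsilon^{5/6})$, and $M/\rho$ is nondecreasing. It follows that $|y|\le KM/\rho$.

Since $C\dot{\tilde v}=-\tilde i+O(\varepsilon)$, we obtain
$$M(t)\le K\varepsilon^{7/10}+K\int_0^t\frac M\rho.$$
The function $1/\rho$ is integrable, so Gronwall's inequality gives $M=O(\varepsilon^{7/10})$. Therefore
$$|y|\le K\varepsilon^{2/5}\le K\varepsilon^{1/10}\rho,\qquad v_d=V+O(\varepsilon^{2/5}).$$
The numerators of $u_k$ in (29) equal $w_k^\star+o(1)$. By Assumption 2, all three conditions persist up to $t_2$.

*Step 4: frozen currents.* For $t\ge t_2$, the error $\tilde i$ decays from $O(\varepsilon^{2/5})$ at a rate of order $1/\varepsilon$. Hence
$$v(t)=v^\star(t_2)-(t-t_2)C^{-1}i^{\tt ref}+O(\varepsilon^{7/10}).$$
By (22) and (9), $(i^{\tt ref})^\top C^{-1}i^{\tt ref}\to P/\nu$. Integrating (31) gives
$$
\varepsilon\omega(t)=-\Big(\frac P{2\nu}+o(1)\Big)(t-t_2)^2+O(\varepsilon^{7/10})(t-t_2)+O(\varepsilon^{7/5}).
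$$
Maximizing over $t$ shows that $\omega\le K\varepsilon^{2/5}$. So $v_d\le V+K\varepsilon^{2/5}<V_+$. For $t\le T$ we also have
$$\omega\ge-\frac{P\ell^2}{2\nu}-o(1).$$
Since $P\ell^2/(2\nu)<B$, this gives $v_d>V_-$. The numerators of $u_k$ equal $w_k^\star(T^\star)+o(1)$, so no saturation occurs. The conditions therefore persist up to $T$. ∎

### 5.3 Main result for the converter

Proposition 1 and Lemmata 5 and 6 combine as follows.

**Proposition 2.** *Consider (3) under Assumption 1, with any fixed $x(0)$. Let $T^\star$ be given by (2), and let $\nu=\sum_k\theta_k^\star\tau_k$ with $\theta^\star$ as in Lemma 2. The following hold as $\varepsilon\to0$.*

**P1.** *The maximal hold-up time over all measurable duty ratios satisfies*
$$
T_\varepsilon\le T^\star+\sqrt{\frac{\nu\,\varepsilon C_d\,(V_+^2-V_-^2)}{P}}+o(\sqrt\varepsilon).
$$

**P2.** *Under Assumption 2, equality holds in **P1**, and the feedback (28), (29) attains the right side up to $o(\sqrt\varepsilon)$.*

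**P3.** *Under Assumption 2 and this feedback, all signals are bounded uniformly in $\varepsilon$ up to $T^\star+\ell\sqrt\varepsilon$, for each $\ell<\ell^\star$. From $t_\varepsilon/2$ until that time, the output error obeys the exponential bound (30).*

**Remark 3.** Voltage and current ratings can only shorten the hold-up time. Formula (2) therefore remains an upper bound when they are imposed, and **P1** remains valid. The formula is exact whenever the discharge of Corollary 1 respects the ratings.

## 6. Analytical Examples

### 6.1 Elementary bounds and one supercapacitor

Let
$$
F_\tau(y):=\int_{-y}^0\Big(1+\sqrt{\frac z{z-\tau}}\Big)dz=y+\sqrt{y(y+\tau)}-\tau\operatorname{arsinh}\sqrt{y/\tau}.
$$
Choosing $\theta=e_N$ in (1) gives a lower bound for $T^\star$, and dropping the subtracted terms gives an upper bound:
$$
F_{\tau_N}(|z_1|)\le T^\star\le F_{\tau_1}(|z_1|). \tag{32}
$$
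For equal time constants the bounds coincide, and we recover the relation of [2].

As an illustration, take the simulation parameters of [1]: $C_1=62.5$ F, $R_1=113.2$ mΩ, $R_o=0.1$ Ω, $\varepsilon C_d=8.8$ mF, $I_L=5$ A and $v_o^\star=60$ V. Choose $v^0=50$ V and a link band of 90–110 V. Assumption 2 then holds if $u_m\le0.05$ and $u_M\ge0.7$.

A lossless estimate gives 258.3 s, whereas $T^\star\approx232.5$ s. The second term of **P1** is about 0.9 s. We have not bounded the remainder for these particular values.

### 6.2 Comparison with instantaneous loss minimization

A common sharing rule delivers $P$ with the least loss $i^\top Ri$ at each instant; compare [6]. Denote the duration of this discharge by $T^{\rm loss}$. Let $E_k:=\frac12C_k(v_k^0)^2$ and $E:=\sum_kE_k$.

**Corollary 2.**

*(i) As $P\to0$ with $C$, $R$ and $v^0>0$ fixed,*
$$
T^\star=\frac EP-\frac{\tau_1}2\ln\frac1P+O(1),\qquad T^{\rm loss}=\frac EP-\frac{\tau_N}2\ln\frac1P+O(1).
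$$

*(ii) Let $N=2$ and $(v_2^0)^2=4R_2P$. Then*
$$
\liminf_{R_1\to0}\frac{T^\star}{T^{\rm loss}}\ge\frac{1+\sqrt{1+4E_2/E_1}}2.
$$

*Proof.* The rule gives $i=\frac12(1-\eta)R^{-1}v$, where $\eta=\sqrt{1-1/S}$ and $S:=1+h(b)$. In the variable $\varphi:=\int(1-\eta)\,dt$,
$$
S=\sum_k\frac{(b_k^0)^2}{\tau_k}e^{-\varphi/\tau_k},\qquad
T^{\rm loss}=\int_0^{\bar\varphi}\big(S+\sqrt{S^2-S}\big)d\varphi,
$$
where $\bar\varphi$ is defined by $S(\bar\varphi)=1$.

(i) The integrand is $2S-\frac12+O(1/S)$. We have $\int_0^{\bar\varphi}2S\,d\varphi=E/P+O(1)$ and $S\ge e^{(\bar\varphi-\varphi)/\tau_N}$. Also $\bar\varphi=\tau_N\ln(1/P)+O(1)$. This proves the second expansion.

For the first, the trace of $D-b^0(b^0)^\top$ gives $|z_1|=E/(2P)+O(1)$. The subtracted terms of $\Phi(e_1)$ are bounded, so (32) gives $T^\star=F_{\tau_1}(|z_1|)+O(1)$. Finally, $F_\tau(y)=2y-\frac\tau2\ln y+O(1)$ as $y\to\infty$.

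(ii) Here $(b_2^0)^2=\tau_2$ and $\tau_1\to0$. Then $S(\varphi)\to e^{-\varphi/\tau_2}<1$ for each $\varphi>0$, so $\bar\varphi\to0$. Therefore
$$T^{\rm loss}\le\int_0^{\bar\varphi}2S\,d\varphi\le2(b_1^0)^2+o(1).$$
On the other hand, $T^\star\ge\Phi(e_1)\to2y$, where $y>0$ solves $y^2=(b_1^0)^2(y+\tau_2)$. Solving for $y$ gives the claim. ∎

At light load, the time lost by the optimal discharge is thus governed by the smallest time constant. The time lost by loss minimization is governed by the largest. At heavy load, the ratio of the two durations can be arbitrarily large.

## 7. Concluding Remarks and Open Questions

When a converter has no equilibrium at its setpoint, the duration of regulation is a natural measure of performance. For linear supercapacitors and a known constant load, we have computed the best duration exactly in the case of an ideal converter without ratings. For the averaged converter we have found its first two asymptotic terms, together with a feedback that attains them when the duty ratios have enough range.

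Several questions remain open. We do not know whether a formula like (2) exists when ratings or cut-off voltages are active, as they are for batteries. The controller needs the load and the resistances, so an adaptive version would be useful. Time-varying loads and experimental validation are also left for future work.
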